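# Path-Property Guarantees from No-Memory Interval Markov Chain Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** *No-memory* interval Markov chain (IMC) abstractions, introduced by van Zutphen et al., tighten the intervals of a classic IMC abstraction by looking back $\ell$ steps, without adding states. They are sound for expected cumulative costs. We ask what they certify about the path properties for which IMCs are commonly built. For $\ell\le1$ they are sound for every path functional. For $\ell\ge2$ they are sound on all systems only for sums of one-step costs, which may depend on time and on the initial label. Nevertheless, reachability and reach-avoid bounds admit corrections that are independent of the dynamics, the partition and the horizon. If the abstraction returns $[\underline q,\overline q]$ for a reachability probability $q$, then $\underline q/(\lfloor\ell/2\rfloor+1)\le q\le K_\ell\,\overline q$. The first constant is optimal, and the optimal second constant satisfies $K_\ell\le2\ell$ and $K_\ell/\ell\to1/2$. A reach-avoid probability is at most $e$ times the $(\ell+1)$-th root of its computed upper bound, and this exponent is optimal. For a visit followed by a reach-avoid task, no correction depending only on $\ell$ exists.

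## 1 Introduction

Requirements on stochastic control systems usually concern whole trajectories: a vehicle must never collide, or must reach a goal before leaving a safe region. Finite abstractions make such requirements checkable. An *interval Markov chain* (IMC) abstraction partitions the state space and encloses the transition probabilities between cells in intervals [2]. Robust dynamic programming then gives guaranteed bounds for reachability and for richer temporal specifications [3, 4]. Whether such bounds become tight under refinement is studied in [5]. One classic abstraction serves all these specifications, because its intervals contain the law of the next cell given the entire past.

Recently, van Zutphen, Banse, Herceg, Delimpaltadakis and Antunes [1] proposed *no-memory* abstractions. Their intervals are obtained by optimizing over the concrete state $\ell$ steps ago, while conditioning only on the current cell. For a uniformly ergodic system, these intervals shrink to points as $\ell$ grows, and the number of states stays fixed. The construction is shown in [1] to be sound for expected cumulative costs, and no further soundness is claimed there.

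The resulting model is an ordinary IMC, however, and a model checker will return bounds for any specification. This paper asks what those bounds mean. The difficulty is that the $\ell-1$ intermediate cells are averaged out, so that trajectories which have just violated a specification are pooled with trajectories which have not. This happens at every step, so the error might be expected to grow with the horizon. For reachability and reach-avoid specifications, it does not.

We know of no earlier treatment of this question, but several ideas are related. Matching one-step marginals by a Markov chain goes back to Derman and Strauch [6]. The limit $\ell\to\infty$ is a Markov state model, whose error has been bounded under spectral assumptions on the dynamics [7]. Our corrections need no such assumptions. For reach-avoid bounds we split time into residue classes, as Hoeffding [8] does for finitely dependent sums and Henzi and Ziegel [9] do for lagged forecasts. The factor $e$ is the one known for geometric means of p-values [10]. The linear bound for reachability needs a different argument, a pathwise inequality in the spirit of [11].

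Our contributions are as follows.

1. We characterize the path functionals for which no-memory abstractions are sound on all systems. We also show that, for long look-backs, soundness fails on every uniformly ergodic system whose cells have positive stationary mass and whose stationary cell process is not Markov.
2. We prove that reachability bounds are valid up to a factor that is linear in $\ell$. We find the optimal factor exactly for lower bounds and asymptotically for upper bounds.
3. We prove that safety, reach-avoid and risk-sensitive upper bounds are valid up to a root of order $\ell+1$, with an extra factor $e$ for reach-avoid. For $\ell\ge2$ this order is optimal, and one further level of nesting admits no correction.

## 2 Concrete system and certification problem

### 2.1 Preliminaries

Let $(x_k)_{k\ge0}$ be a time-homogeneous Markov chain on a Borel set $\mathcal X\subseteq\mathbb R^n$, with initial measure $\pi_0$. We write $\mathbb P$ for its law and $\mathbb P_\xi$ for its law when $x_0=\xi$. Let $\mathcal R$ be a finite measurable partition of $\mathcal X$, let $r_k$ be the cell containing $x_k$, and fix a horizon $H\ge1$. No regularity of the transition kernel is assumed.

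**Definition 2.1** (No-memory IMC abstraction [1, Section 3.2])**.** Fix a *look-back* $\ell\ge0$. For $0\le k<H$, put $j=\min\{k,\ell\}$. The endpoints $\underline P_k(r,r')$ and $\overline P_k(r,r')$ are the infimum and supremum of
$$\mathbb P_\xi(r_{j+1}=r'\mid r_j=r)$$
over all *admissible* $\xi\in\mathcal X$, meaning those with $\mathbb P_\xi(r_j=r)>0$. If there are none, $j=0$ is used. The set of probability vectors within these intervals is $\mathsf P_k(r)$, and the initial distribution is $\alpha(r)=\pi_0(r)$.

The case $\ell=0$ is the classic abstraction.

**Definition 2.2** (Robust bounds)**.** A law on $\mathcal R^{H+1}$ is *compatible* if $r_0\sim\alpha$ and the conditional law of $r_{k+1}$ given $r_0,\dots,r_k$ lies almost surely in $\mathsf P_k(r_k)$. For a function $F$ of the cell path, $\underline{\mathbb E}[F]$ and $\overline{\mathbb E}[F]$ are its smallest and largest expectations under compatible laws. For events we write $\underline{\mathbb P}$ and $\overline{\mathbb P}$.

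For the quantities in Theorems 4.1 and 4.2, these extrema are computed by robust dynamic programming on $\mathcal R$. They are therefore attained by time-varying Markov chains, as in [1].

**Remark 2.3** (Finite chains as concrete systems)**.** A finite chain whose states are grouped into $M$ cells can be realized on $[0,1]$ with the uniform $M$-cell grid. Give each state a subinterval of its cell, and draw each $x_k$ uniformly from the subinterval of the state at time $k$. The cell process and the intervals are unchanged. We therefore describe counterexamples as finite chains.

### 2.2 The certification problem

The abstraction is *sound for $F$* if
$$\underline{\mathbb E}[F]\le\mathbb E[F]\le\overline{\mathbb E}[F].\tag{1}$$
The *certification problem* is to determine when (1) holds, and what the robust bounds imply when it does not. Failure already occurs in the running example of [1].

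**Example 2.4** (A one-dimensional system)**.** After centering, that system has $\mathcal X=[-\frac12,\frac12]$, uniform $\pi_0$, transition density $1+2xx'$, and two cells separated at $0$. Let $E$ be the event that $x_0,\dots,x_H\ge0$.

A density $1+\beta x$, conditioned on $x\ge0$, has mean $\mu(\beta)=(3+\beta)/(12+3\beta)$, which is increasing in $\beta$. The next state then has density $1+2\mu(\beta)x$, and is nonnegative with probability $\frac12+\frac14\mu(\beta)$. Along $E$, we have $\beta=0$ initially and $\beta\ge\frac12$ afterwards. In contrast, the $j$-step densities from single points have slopes filling $[-6^{1-j},6^{1-j}]$ for $j\ge1$. For $\ell=2$ and $H\ge2$, this gives
$$\mathbb P(E)\ge\frac12\cdot\frac9{16}\Big(\frac{61}{108}\Big)^{H-1},\qquad \overline{\mathbb P}(E)=\frac12\cdot\frac58\cdot\frac{17}{30}\Big(\frac{169}{300}\Big)^{H-2}.$$
Thus $\mathbb P(E)/\overline{\mathbb P}(E)\ge\frac{61}{68}\big(\frac{1525}{1521}\big)^{H-2}$, which exceeds one for $H\ge44$.

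## 3 Exact soundness of no-memory abstractions

This section determines when (1) holds without correction. Proofs are collected in Appendix A. Let
$$\mathcal G_k:=\sigma\big(r_0,\dots,r_{\max\{k-\ell,0\}}\big)$$
be the delayed history. All our guarantees use only the following property of the intervals.

**Lemma 3.1** (Delayed consistency)**.** *Let $0\le k<H$. If $B\in\mathcal G_k$ and $\mathbb P(B,\,r_k=r)>0$, then*
$$\mathbb P(r_{k+1}=\cdot\mid B,\,r_k=r)\in\mathsf P_k(r).$$
*Consequently, if $\sum_{r'}p(r')g(r,r')\le0$ for all $r\in\mathcal R$ and $p\in\mathsf P_k(r)$, then $\mathbb E[g(r_k,r_{k+1})\mid\mathcal G_k]\le0$.*

To compare different systems, let the cells carry labels from a finite set $\Lambda$, and let $y_k$ be the label of $r_k$. Call $F:\Lambda^{H+1}\to\mathbb R$ *universally sound* if (1) holds for $F(y_0,\dots,y_H)$ for every system, partition and labeling.

**Theorem 3.2** (Universally sound functionals)**.** *For $\ell\le1$, every $F$ is universally sound. For $\ell\ge2$, a functional $F$ is universally sound if and only if it has the form*
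$$F(y_0,\dots,y_H)=\sum_{k=0}^{H-1}f_k(y_0,y_k,y_{k+1}).\tag{2}$$

The experiments in [1] use $\ell=1$, so their no-memory abstractions are valid for all path properties. For $\ell\ge2$, the expected-cost guarantee of [1] is essentially the only exact one. The next result shows that failure is not confined to special systems.

**Proposition 3.3** (Failure for non-Markov cell processes)**.** *Suppose that $\sup_\xi\|\mathbb P_\xi(x_j\in\cdot)-\pi\|_{\rm TV}\to0$ for a probability measure $\pi$ that gives every cell positive mass. Suppose also that $(r_k)$ is not a Markov chain when $x_0\sim\pi$. Then, for every sufficiently large $\ell$, there are events $E_H$ of the cell path with*
$$\mathbb P(E_H)\to1\quad\text{and}\quad\overline{\mathbb P}(E_H)\to0\qquad\text{as }H\to\infty.$$

By Doeblin's theorem, the first hypothesis holds for a continuous, strictly positive transition density on a gridded hyper-rectangle, as assumed in [1, Section 4.1].

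## 4 Bounding the probabilities of path properties

We now show that the robust bounds for the standard specifications can be corrected using $\ell$ alone. From here on, $\ell\ge2$ and $m:=\lfloor\ell/2\rfloor$.

### 4.1 Reachability

For a set of cells $U$, let $q$ be the probability that $r_k\in U$ for some $k\le H$, and let $\underline q,\overline q$ be its robust bounds. Let $K_\ell$ be the smallest constant such that $q\le K_\ell\,\overline q$ for all systems, partitions, targets and horizons.

**Theorem 4.1** (Linear correction for reachability)**.**

*(a) For every system, partition, target and horizon,*
$$q\ge\frac{\underline q}{m+1},$$
*and $m+1$ cannot be replaced by a smaller constant.*

*(b) We have $m+1\le K_\ell\le2\ell$. For $\ell>128$, moreover,*
$$K_\ell\le\frac{2(\ell+1)}{\big(2-3(16/\ell)^{1/3}\big)^2}.\tag{3}$$
*In particular, $K_\ell=\ell/2+O(\ell^{2/3})$.*

Thus a computed failure probability of $10^{-6}$ at look-back $5$ certifies a true failure probability of at most $10^{-5}$, whatever the horizon.

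The proof of (b) follows the robust value function along the concrete trajectory. For a classic abstraction, this process is a supermartingale up to the hitting time. Here it can only be stopped $\ell$ steps late, and by then it may have fallen back to zero. However, the expected sum of its squared increments is at most $2\overline q$, and a round trip from zero to one in $\ell+1$ steps contributes at least $4/(\ell+1)$. Slower trips are detected by stopping at a randomly chosen upcrossing.

### 4.2 Reach-avoid specifications and multiplicative costs

For sets of cells $C$ and $G$, let $T_C$ be the first time that $r_k\notin C$, capped at $H$. We call $\{r_{T_C}\in G\}$ a *first-exit event*. This class contains reach-avoid events ($G\cap C=\emptyset$) and safety events ($G=C$), and it is closed under complements.

**Theorem 4.2** (Root correction)**.** *The following hold for every system, partition and horizon.*

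*(a) Every first-exit event $E$ satisfies*
$$1-e\,\big(1-\underline{\mathbb P}(E)\big)^{1/(\ell+1)}\le\mathbb P(E)\le e\,\overline{\mathbb P}(E)^{1/(\ell+1)}.$$

*(b) If $F=\prod_{k<H}f_k(r_k,r_{k+1})$ with $f_k\ge0$, then*
$$\mathbb E[F]\le\overline{\mathbb E}\big[F^{\ell+1}\big]^{1/(\ell+1)}.$$

*The order $\ell+1$ is optimal. For $\beta>1/(\ell+1)$, no bound $\mathbb P(E)\le K\,\overline{\mathbb P}(E)^\beta$ with $K$ depending only on $\ell$ and $\beta$ holds for all safety events, or for all reach-avoid events.*

Part (b) removes the factor $e$ from the upper bound for safety events. It also shows that the upper bound on a risk-sensitive cost $\theta^{-1}\log\mathbb E\exp(\theta\sum_kc(r_k))$, with $\theta>0$, is sound if the abstraction is evaluated at risk parameter $(\ell+1)\theta$.

These corrections do not extend to nested specifications.

**Proposition 4.3** (No correction after nesting)**.** *Let $E$ be the event that the path visits a cell $\mathsf a$ and, after its first visit, reaches a cell $\mathsf b$ before a cell $\mathsf c$. For every $\eta>0$, there are a five-cell system and a horizon with $\mathbb P(E)\ge1-\eta$ and $\overline{\mathbb P}(E)\le\eta$.*

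**Remark 4.4** (Rebuilding the abstraction)**.** If the cells outside $C$ are made absorbing *before* abstraction, a first-exit event becomes a terminal cost, and Theorem 3.2 gives exact soundness. This requires new intervals for every $C$. Theorems 4.1 and 4.2 apply to a single abstraction, for all such specifications at once.

## 5 Extremal examples

The following systems establish the optimality statements and Proposition 4.3. In each, $\varepsilon\in(0,\frac1{10}]$.

**Example 5.1** (Certain failure certified as unlikely)**.** Take states $0,1,\dots,2m,\dagger$, starting at $0$. State $0$ moves to $1$ with probability $\varepsilon$ and otherwise stays. From $1$, the chain moves deterministically through $2,\dots,2m$ to the absorbing state $\dagger$. The cells are $R_i=\{i,2m-i\}$ for $0\le i\le m$, and $R_{-1}=\{\dagger\}$. The target is $R_m$, so $q\to1$ as $H\to\infty$.

Every state other than $0$ is absorbed within $\ell$ steps. Hence, for $k\ge\ell$ and $0\le i<m$, only $\xi=0$ is admissible for $R_i$, and
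$$\mathbb P_0(r_\ell=R_i,\,r_{\ell+1}=R_{i+1})=\varepsilon(1-\varepsilon)^{\ell-i}\le\varepsilon(1-\varepsilon)^{\ell-2m+i}=\mathbb P_0(r_\ell=R_i,\,r_{\ell+1}=R_{i-1}).$$
Under any compatible law, the cell index plus one is therefore a nonnegative supermartingale from time $\ell$ until the target is reached. Since $\overline P_k(R_0,R_1)\le\varepsilon$ for all $k$, the path stays in $\{R_{-1},R_0\}$ up to time $\ell$ with probability at least $1-\ell\varepsilon$. Optional stopping gives, for every $H$,
$$\overline q\le\frac1{m+1}+\ell\varepsilon .$$

**Example 5.2** (One failure counted $m+1$ times)**.** Let $b_1,b_2,\dots$ be independent Bernoulli($\varepsilon$) variables, with $b_j=0$ for $j\le0$. The state at time $k$ is $(b_k,\dots,b_{k-2m})$. There are two cells, and the target cell is $\{\max_{0\le i\le m}b_{k-2i}=1\}$. Such moving maxima are a standard model of clustered extremes; see [12] for the general theory. Here $q=1-(1-\varepsilon)^H$.

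For $k\ge\ell$, the bits that determine $r_{k+1}$ are drawn after time $k-\ell$, and they are disjoint from those that determine $r_k$. The interval for entering the target is thus the single point $1-(1-\varepsilon)^{m+1}$. For $H>\ell$, it follows that
$$\underline q\ge1-(1-\varepsilon)^{(m+1)(H-\ell)},\qquad \liminf_{\varepsilon\to0}\frac{\underline q}{q}\ge(m+1)\frac{H-\ell}{H}.$$

**Example 5.3** (One rare event required $\ell+1$ times)**.** Let $H=\ell+2$. The state records the time and all random choices made so far, and states at time $H$ are absorbing. The cell records the time and whether the state is safe. The initial state is safe, and a fair coin is tossed at time $1$.

- After tails, the path is safe only at times $0$ and $2$.
- After heads, it is safe at time $1$, and a type is drawn at time $2$. With probability $\varepsilon$, the type is $*$ and the path is always safe. Otherwise, the type $j$ is uniform on $\{3,\dots,\ell+1\}$, and the path is safe at a time $k\ge2$ exactly when $k=j$.

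Let $E$ be the event that the path is always safe. It is also a reach-avoid event, with the safe cell at time $H$ as target, and $\mathbb P(E)=\varepsilon/2$.

The admissible $\xi$ is the initial state for $k\le\ell$, and the heads state at time $1$ for $k=\ell+1$. The safe-to-safe probability is therefore $\varepsilon$ at $k=1$ and $\varepsilon/(1+\varepsilon)$ at $k=2$. For $3\le k\le\ell+1$, it is $\varepsilon/\big(\varepsilon+\frac{1-\varepsilon}{\ell-1}\big)$. Each of these $\ell+1$ numbers is at most $\ell\varepsilon$, so
$$\overline{\mathbb P}(E)\le(\ell\varepsilon)^{\ell+1}.$$

**Example 5.4** (A forgotten warning)**.** Take states $\mathsf o,\mathsf a,\mathsf b,\mathsf c,\mathsf s,\mathsf s'$. Each is its own cell, except that $\mathsf S=\{\mathsf s,\mathsf s'\}$ is one cell. The chain starts with $\mathsf o\to\mathsf c$. From $\mathsf c$ or $\mathsf s$, it moves to $\mathsf a$ with probability $\varepsilon$, and otherwise to $\mathsf c$ or $\mathsf s$ with equal probabilities. Finally, $\mathsf a\to\mathsf s'\to\mathsf b$, and $\mathsf b$ is absorbing. The event $E$ of Proposition 4.3 has $\mathbb P(E)\to1$ as $H\to\infty$.

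For $j\ge2$ and $z=\mathbb P_\xi(x_{j-2}\in\{\mathsf c,\mathsf s\})$, we have $\mathbb P_\xi(x_j=\mathsf s')=\varepsilon z$ and $\mathbb P_\xi(x_j=\mathsf s)\ge z(1-\varepsilon)^2/2$. The conditional weight of $\mathsf s'$ in $\mathsf S$ is thus at most $3\varepsilon$. For $k\ge2$, this gives
$$\overline P_k(\mathsf S,\mathsf b)\le3\varepsilon,\qquad\underline P_k(\mathsf S,\mathsf c)\ge\tfrac3{10}.$$
A compatible path cannot visit $\mathsf S$ before time $2$, and it can enter $\mathsf b$ only from $\mathsf S$. Let $N$ count its transitions from $\mathsf S$ between the first visit to $\mathsf a$ and the next visit to $\{\mathsf b,\mathsf c\}$. The second inequality bounds the mean of $N$ by $10/3$. The first then gives $\overline{\mathbb P}(E)\le10\varepsilon$ for every $H$.

**Remark 5.5** (Corrected bounds can beat every fully sound IMC)**.** In Example 5.4, take the target $\mathsf b$ and $H\ge4$. Then $\overline q\le3\varepsilon H$, so Theorem 4.1 certifies $q\le6\ell\varepsilon H$.

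Now consider any IMC on the same cells, with initial distribution $\alpha$, that satisfies (1) for all $F$. Test it with $\mathbf 1\{(r_0,\dots,r_k)=v\}(\mathbf 1\{r_{k+1}=r'\}-t)$, where $t$ is an endpoint of the corresponding interval. This shows that the concrete cell law is compatible with it. The history $\mathsf o,\mathsf c,\mathsf a,\mathsf S$ then forces it to allow a sure transition from $\mathsf S$ to $\mathsf b$ at time $3$. Its upper bound on $q$ is therefore at least $\mathbb P(r_3=\mathsf S)\ge0.4$, however small $\varepsilon$ is.

## 6 Conclusions and future work

For $\ell\ge2$, what a no-memory abstraction certifies depends on the specification. Additive costs need no correction. Reachability needs a factor asymptotic to $\ell/2$ in each direction. Reach-avoid probabilities need a root of order $\ell+1$, and a visit followed by a reach-avoid task admits no correction that depends on $\ell$ alone. A longer look-back thus trades narrower intervals against a known loss.

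We have not determined $K_\ell$ exactly, and we do not know whether $K_\ell-\ell/2$ is bounded. It also remains open to classify the temporal formulas that admit some correction independent of the system and the horizon.

## A Technical results and proofs

**Proof of Lemma 3.1.** Put $i=\max\{k-\ell,0\}$, so that $k-i=\min\{k,\ell\}$. Time homogeneity and Definition 2.1 give, almost surely,
$$\underline P_k(r,r')\,\mathbb P(r_k=r\mid x_i)\le\mathbb P(r_k=r,\,r_{k+1}=r'\mid x_i)\le\overline P_k(r,r')\,\mathbb P(r_k=r\mid x_i).$$
All three terms vanish when $\mathbb P(r_k=r\mid x_i)=0$. Multiply by $\mathbf 1_B$, take expectations using the Markov property at time $i$, and divide by $\mathbb P(B,\,r_k=r)$. This proves the first claim. The second follows by conditioning on $\mathcal G_k$ and $r_k$, and then averaging over $r_k$. ∎

**Proof of Theorem 3.2.** For $\ell\le1$, the pair $(\mathcal G_k,r_k)$ determines $r_0,\dots,r_k$. By Lemma 3.1, the concrete cell law is then compatible, and (1) holds for all $F$. Let now $\ell\ge2$.

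*Sufficiency.* Start from $\alpha$ and use the rows $\mathbb P(r_{k+1}=\cdot\mid r_0,r_k)$. The resulting law is compatible by Lemma 3.1. By induction on $k$, it gives each triple $(r_0,r_k,r_{k+1})$ its concrete distribution. It therefore gives (2) its concrete expectation.

*Necessity.* Fix $1\le i\le H-2$, and two label paths $y,y'$ that agree at all times before $i$ and at time $i+1$. Consider a chain with one state at each time before $i$. At time $i$, it enters one of two deterministic branches with equal probabilities, and both branches are absorbed at time $H$. Every state is its own cell, except that the two states at time $i+1$ share a cell. Label the cells so that the branches read $y$ and $y'$.

At time $i+1$, the admissible $\xi$ precedes the branching, because $\min\{i+1,\ell\}\ge2$. The row of the shared cell is therefore exactly $(\frac12,\frac12)$. All other rows are exact as well. There is thus a single compatible law, and it chooses the branch afresh after time $i+1$. Soundness gives
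$$F(y)+F(y')=F(y_0,\dots,y_{i+1},y'_{i+2},\dots,y'_H)+F(y'_0,\dots,y'_{i+1},y_{i+2},\dots,y_H).$$
Hence the effect on $F$ of changing a coordinate $i\ge1$ does not depend on the coordinates after $i+1$.

Fix a label $o$, and write $o^i$ for $i$ copies of it. Then
$$F(y)=F(y_0,o^H)+\sum_{i=1}^H\big[F(y_0,o^{i-1},y_i,\dots,y_H)-F(y_0,o^{i},y_{i+1},\dots,y_H)\big].$$
For $i<H$, the $i$-th summand depends only on $(y_0,y_i,y_{i+1})$. The last depends only on $(y_0,y_H)$. This is of the form (2). ∎

**Proof of Proposition 3.3.** Let $\Pi(r,r')=\mathbb P_\pi(r_1=r'\mid r_0=r)$. Since the stationary cell process is not Markov, there are a cell sequence $v$ of some length $d+1$, ending in a cell $r$, and a cell $r'$ such that
$$Y_k:=\mathbf 1\{(r_{k-d},\dots,r_k)=v\}\big(\mathbf 1\{r_{k+1}=r'\}-\Pi(r,r')\big)$$
has stationary mean $\theta\ne0$. Put
$$E_H:=\Big\{\Big|\frac1H\sum_{k=d}^{H-1}Y_k\Big|\ge\frac{|\theta|}2\Big\}.$$
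By hypothesis, $\mathbb E[Y_{k+j}\mid x_0,\dots,x_{k+1}]\to\theta$ as $j\to\infty$, uniformly in $k$ and in the history. The average of the $Y_k$ therefore converges to $\theta$ in $L^2$, and $\mathbb P(E_H)\to1$.

The same hypothesis and $\pi(r)>0$ imply that $\mathbb P_\xi(r_{\ell+1}=r'\mid r_\ell=r)\to\Pi(r,r')$ uniformly in $\xi$. For large $\ell$ and all $k\ge\max\{\ell,d\}$, the conditional mean of $Y_k$ given $r_0,\dots,r_k$ under any compatible law is thus at most $|\theta|/4$ in absolute value. The centered variables are martingale differences with variance at most one. Chebyshev's inequality gives $\overline{\mathbb P}(E_H)=O(1/H)$. ∎

**Proof of Theorem 4.1.** Let $T$ be the first time $k\le H$ with $r_k\in U$, and let $T=\infty$ if there is none. Define $\overline V_k=1$ on $U$. Off $U$, set $\overline V_H=0$ and
$$\overline V_k(r)=\max_{p\in\mathsf P_k(r)}\sum_{r'}p(r')\overline V_{k+1}(r').$$
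Define $\underline V_k$ in the same way with a minimum. These functions take values in $[0,1]$. Backward induction gives $\overline q=\mathbb E[\overline V_0(r_0)]$ and $\underline q=\mathbb E[\underline V_0(r_0)]$.

*Step 1. The lower bound.* Put $X_k=\underline V_k(r_k)$ and $N=\min\{T+\ell,H\}$. Lemma 3.1 gives
$$\mathbb E\big[\mathbf 1\{r_k\notin U\}(X_{k+1}-X_k)\mid\mathcal G_k\big]\ge0.$$
For $k<H$, the event $\{k<N\}=\{T>k-\ell\}$ belongs to $\mathcal G_k$. Hence $\underline q\le\mathbb E[Y]$, where
$$Y:=X_0+\sum_{k<N,\ r_k\notin U}(X_{k+1}-X_k)=X_N+\sum_{k<N,\ r_k\in U}(1-X_{k+1}).$$

If $T=\infty$, then $Y=X_H=0$. Otherwise, $X_N$ and the term $k=N-1$ of the last sum, if present, contribute at most one together. Every other nonzero term is at most one, and has $T\le k\le N-2$, $r_k\in U$ and $r_{k+1}\notin U$. No two such indices are consecutive, so there are at most $\lceil(\ell-1)/2\rceil=m$ of them. Thus $\underline q\le(m+1)q$. Example 5.2, with $H\to\infty$, shows that the constant is optimal. This proves (a).

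*Step 2. A quadratic identity.* From now on, put $X_k=\overline V_k(r_k)$ for $0\le k\le H$. Set $X_{-1}=0$, and $X_k=X_H$ for $H<k\le\infty$. Write $d_k=X_{k+1}-X_k$ and $w(x)=2x-x^2$. Since $w(X_{k+1})-w(X_k)=2(1-X_k)d_k-d_k^2$, we have, for $0\le j\le\infty$,
$$Z_j:=2X_0+2\sum_{k=0}^{j-1}(1-X_k)d_k=w(X_j)+\sum_{k=-1}^{j-1}d_k^2\ \ge0.\tag{4}$$

The factor $1-X_k$ vanishes when $r_k\in U$. Lemma 3.1 therefore gives $\mathbb E[(1-X_k)d_k\mid\mathcal G_k]\le0$ for $0\le k<H$. If $S$ is a stopping time of the cell process with values in $\{0,\dots,H,\infty\}$, then $\{k<S+\ell\}\in\mathcal G_k$. Consequently,
$$\mathbb E[Z_{S+\ell}]\le2\overline q.\tag{5}$$

*Step 3. The bound $2\ell$.* On $\{T<\infty\}$ we have $X_T=1$. With $x=X_{T+\ell}$, identity (4) and the Cauchy–Schwarz inequality give
$$Z_{T+\ell}\ge1-(1-x)^2+\frac{(1-x)^2}{\ell}\ge\frac1\ell.$$
Taking $S=T$ in (5) yields $q\le2\ell\,\overline q$.

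*Step 4. Excursions.* Let $\ell>128$, and put
$$\delta=(16/\ell)^{1/3}<\tfrac12,\qquad\gamma=\frac{\delta^2}{\ell},\qquad b=\frac{(2-3\delta)^2}{\ell+1}.$$
Starting from $\theta_0=-1$, and with $\min\emptyset=\infty$, define for $i\ge1$ the stopping times
$$\sigma_i=\min\{j>\theta_{i-1}:X_j>2\delta\},\qquad\theta_i=\min\{j>\sigma_i:X_j\le\delta\}.$$
Each is at most $H$ or infinite. Call the index $i$ *minor* if $\theta_i\le\sigma_i+\ell<\infty$ and $X_j<1$ for $\sigma_i\le j\le\theta_i$.

Fix a path with $T<\infty$. Since $X_T=1$, the time $T$ lies in some interval $[\sigma_i,\theta_i)$, and that index is not minor. The first index $I$ that is not minor therefore has $\sigma_I<\infty$.

For $i<I$, the path falls by at least $\delta$ in the at most $\ell$ steps from $\sigma_i$ to $\theta_i$. These steps contribute at least $\gamma$ to the sum of squares in (4). Hence
$$Z_{\sigma_i+\ell}\ge\gamma\min\{i,I-1\}\qquad\text{for all }i\ge1.\tag{6}$$
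This bound improves in one of two ways.

- If $\theta_I>\sigma_I+\ell$, then $w(X_{\sigma_I+\ell})\ge X_{\sigma_I+\ell}>\delta$. We may add $\delta$ to the right side of (6) for $i=I$.
- Otherwise, between times $\sigma_I-1$ and $\theta_I$, the path rises from at most $2\delta$ to $1$ and then falls to at most $\delta$. This takes at most $\ell+1$ steps, none of which was counted in (6). By the Cauchy–Schwarz inequality, we may add $b$ to the right side of (6) for every $i\ge I$.

*Step 5. Randomized stopping.* Put $\eta=\sqrt{\delta/\ell}\in(0,1)$, so that $\gamma/\eta=\eta\delta=4/\ell\ge b$. Define
$$\bar Z:=\sum_{i\ge1}\eta(1-\eta)^{i-1}Z_{\sigma_i+\ell}.$$
Then $\bar Z\ge0$, and $\mathbb E[\bar Z]\le2\overline q$ by (5). On $\{T<\infty\}$, write $s=(1-\eta)^{I-1}$. Since
$$\sum_{i\ge1}\eta(1-\eta)^{i-1}\min\{i,I-1\}=\frac{1-s}{\eta},$$
Step 4 gives
$$\bar Z\ge(1-s)\frac\gamma\eta+s\min\{\eta\delta,b\}\ge b.$$
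Thus $bq\le2\overline q$, which is (3).

Finally, Example 5.1 gives $K_\ell\ge m+1$, on letting $H\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 4.2.** Both parts use positive random variables $L_{-1},\dots,L_{H-1}$, where $L_k$ is a function of $r_0,\dots,r_{k+1}$, such that
$$\mathbb E[L_{-1}]=1,\qquad\mathbb E[L_k\mid\mathcal G_k]\le1\quad(0\le k<H).\tag{7}$$
Split the indices into residue classes modulo $\ell+1$. The factors that precede $L_k$ in its class are $\mathcal G_k$-measurable. The partial products within each class therefore form a positive supermartingale starting at one. Let $M_i$ and $M_i^*\ge1$ be its final and maximal values for class $i$. Then $\mathbb E[M_i]\le1$, and Ville's maximal inequality [13] gives $\mathbb P(M_i^*\ge t)\le1/t$ for $t>0$.

*Part (a).* Fix $\varepsilon>0$. Set $V_k(r)=\mathbf 1_G(r)+\varepsilon$ if $r\notin C$ or $k=H$, and otherwise
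$$V_k(r)=\max_{p\in\mathsf P_k(r)}\sum_{r'}p(r')V_{k+1}(r').$$
Then $v:=\mathbb E[V_0(r_0)]=\overline{\mathbb P}(E)+\varepsilon$. Put $L_{-1}=V_0(r_0)/v$. For $k\ge0$, put $L_k=V_{k+1}(r_{k+1})/V_k(r_k)$ if $r_k\in C$, and $L_k=1$ otherwise. Lemma 3.1 gives (7). On $E$, telescoping yields
$$\prod_iM_i^*\ge\prod_{k=-1}^{T_C-1}L_k=\frac{1+\varepsilon}{v}\ge\frac1v.$$

We may assume that $\rho:=\mathbb P(E)>0$. For each class,
$$\mathbb E[\mathbf 1_E\log M_i^*]\le\int_0^\infty\min\{\rho,e^{-t}\}\,dt=\rho\log\frac e\rho.$$
Summing over the classes gives $\log(1/v)\le(\ell+1)\log(e/\rho)$. Letting $\varepsilon\to0$ proves the upper bound. The lower bound is the upper bound applied to the complement of $E$.

*Part (b).* Both sides are continuous in the $f_k$, so we may assume $f_k>0$. Set $V_H=1$ and
$$V_k(r)=\max_{p\in\mathsf P_k(r)}\sum_{r'}p(r')f_k(r,r')^{\ell+1}V_{k+1}(r').$$
Then $v:=\mathbb E[V_0(r_0)]=\overline{\mathbb E}[F^{\ell+1}]$. Put
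$$L_{-1}=\frac{V_0(r_0)}v,\qquad L_k=\frac{f_k(r_k,r_{k+1})^{\ell+1}V_{k+1}(r_{k+1})}{V_k(r_k)}.$$
Again (7) holds, and $\prod_iM_i=F^{\ell+1}/v$. Hölder's inequality gives
$$v^{-1/(\ell+1)}\,\mathbb E[F]=\mathbb E\Big[\prod_iM_i^{1/(\ell+1)}\Big]\le\prod_i\mathbb E[M_i]^{1/(\ell+1)}\le1.$$

*Optimality.* In Example 5.3, $\mathbb P(E)/\overline{\mathbb P}(E)^\beta\to\infty$ as $\varepsilon\to0$ whenever $\beta>1/(\ell+1)$. ∎

**Proof of Proposition 4.3.** Take Example 5.4 with $10\varepsilon\le\eta$ and $H$ sufficiently large. ∎
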